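# The Asymptotic Price of Monotone Ratings in the Time-varying Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rating rule is *monotone* if turning one of a team's losses into a win never lowers its final rating relative to another team. We show that the time-varying Bradley-Terry estimator of Bong, Li and Shrotriya is not monotone under any of its three penalties, and we determine how much accuracy any repair must give up. We work in a local asymptotic regime: the schedule of $N$ teams is fixed, the number of games per fixture grows, and the strengths are close together and have bounded quadratic variation. There the suitably tuned $\ell_2^2$ estimator is minimax, up to a constant, for the final strength gap of every pair. Relative to it, and in the worst case over schedules, monotonicity multiplies the mean squared error by exactly $2\lfloor N^2/4\rfloor/N$ for a single gap, by $\Theta(N)$ for a full table judged by its worst or average pair, and by $\Theta(N^2)$ for a full table judged pair by pair. For even $N$, the last factor tends to exactly $\lfloor (N+2)^2/16\rfloor$ as drift comes to dominate sampling noise. The lower bounds cover all monotone rules and need only two time points. The upper bounds hold for every schedule whose aggregated comparison graph is connected.

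## 1 Introduction and Prior Work

### 1.1 Pairwise Comparison Data and Monotone Ratings

Ratings computed from pairwise comparisons serve two purposes. They estimate the strengths of the competitors, and they decide seedings and prizes. For the second purpose it is essential that no team can improve its standing by losing.

In the static Bradley-Terry model [4] the two purposes are compatible. The maximum likelihood estimator exists under Ford's condition [9] and is asymptotically efficient. It is also monotone, as shown in the axiomatic literature ([11], [15]; see also [8]).

### 1.2 Monotonicity in the Time-varying (dynamic) Setting

Bong, Li and Shrotriya [2] let the strengths change over time and penalize their increments. They show that their estimator exists once Ford's condition holds for the data aggregated over time. Error bounds have since been obtained for kernel and nearest-neighbor methods ([3], [14]) and for the least squares analogue of the penalized estimator ([1], [17]).

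Two positive results on monotonicity come close to this setting. Fageot et al. [7] prove that a Laplacian penalty preserves monotonicity for the items being compared. Here an item is a team *at one time*, so their theorem concerns the rating at the date of the game, rather than at the end of the season. Ebtekar and Liu [6] give a dynamic system in which a player's rating is monotone in past results when the other players' ratings are held fixed. Neither work gives a lower bound on the error of monotone rules.

We show that the two purposes of a rating conflict once strengths drift, and we give matching bounds on the size of the conflict. The estimator of [2] gains accuracy by averaging the drift of many teams, and this averaging can reward a loss. Every monotone rule must give up the gain on some schedules.

The paper is organized as follows. We first define the risk and compute it for the estimator of [2]. We then state our bounds, describe the monotone rules that attain them, and construct the extremal schedules. All proofs are in the appendix.

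## 2 Our Setup for the Time-varying Bradley-Terry Model

There are $N\ge2$ teams and $T$ time points. A *schedule* is a finite set of fixtures $e=(i_e,j_e,t_e)$, each with a positive integer multiplicity $m_e$. We always assume that the fixtures, aggregated over time, connect all teams. Fixture $e$ consists of $nm_e$ games, of which $i_e$ wins $X_e$. All games are independent, and

$$\mathsf{logit}\,\mathbb P(i_e\text{ beats }j_e)=\Delta_e(\beta):=\beta^{(t_e)}_{i_e}-\beta^{(t_e)}_{j_e}.\tag{1}$$

With $\ell_t$ the log-likelihood at time $t$, the estimator of [2] solves

$$\min_\beta\ -\sum_{t=1}^T\ell_t(\beta^{(t)})+\lambda\sum_{t=1}^{T-1}h(\beta^{(t+1)}-\beta^{(t)}),\quad\text{s.t. }\sum_i\beta_i^{(1)}=0,\tag{2}$$

where $h$ is $\|\cdot\|_1$, $\|\cdot\|_2$ or $\|\cdot\|_2^2$. We set it to zero if there is no minimizer.

A *rule* gives, for each $n$, an estimate $\hat\theta(X)\in\mathbb R^N$ of $\beta^{(T)}$. It may depend on the schedule and on the drift budget $S$ defined below. We call it *monotone* if it satisfies the first of the following conditions. The second is the corresponding requirement when only one gap is estimated.

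**Condition (1).** For all teams $i,k$, turning a loss of $i$ into a win does not decrease $\hat\theta_i-\hat\theta_k$.

**Condition (2).** For a given pair $a,b$, Condition (1) holds for $(i,k)=(a,b)$ and $(i,k)=(b,a)$.

We study closely matched teams, $\beta=\gamma/\sqrt n$, under the quadratic variation constraint used in [1] and [17]:
$$Q(\gamma):=\sum_{t<T}\|\gamma^{(t+1)}-\gamma^{(t)}\|_2^2\le S,\qquad S>0 .$$
The error for a pair is $\mathrm{err}_{ab}=\sqrt n(\hat\theta_a-\hat\theta_b)-(\gamma_a^{(T)}-\gamma_b^{(T)})$. Its local asymptotic risk is

$$\mathrm{Risk}_{ab}=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{Q(\gamma)\le S,\ \|\gamma\|_\infty\le M}\mathbb E\min\{\mathrm{err}_{ab}^2,M\}.\tag{3}$$

Put $c_e=m_e/4$ and

$$D(\gamma)=\sum_ec_e\Delta_e(\gamma)^2+\frac{Q(\gamma)}S,\qquad R_{ab}=\max_{D(\gamma)>0}\frac{(\gamma_a^{(T)}-\gamma_b^{(T)})^2}{D(\gamma)}.\tag{4}$$

Thus $R_{ab}$ is an effective resistance in a network with nodes $(i,t)$. Each fixture is an edge of conductance $c_e$, and consecutive copies of a team are joined with conductance $1/S$.

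**Proposition 2.1.** *The estimator (2) with $h=\|\cdot\|_2^2$ and $\lambda=n/(2S)$ has $\mathrm{Risk}_{ab}=R_{ab}$ for all pairs. Every rule has $\mathrm{Risk}_{ab}\ge R_{ab}/7$.*

This benchmark is an instance of the classical theory of linear functionals [5]. For resistances in the static model, see [12].

## 3 The price of monotonicity

Define
$$\rho_N=\frac{2\lfloor N^2/4\rfloor}{N},\qquad P_N=\max_{0\le p\le (N-2)/2}(p+1)\rho_{N-2p},$$
where $p$ is an integer. For even $N$ we have $\rho_N=N/2$ and $P_N=\lfloor (N+2)^2/16\rfloor$. In general $P_N\sim N^2/16$. Write $m=\min_em_e$.

**Theorem 3.1 (pair by pair).** *Let $N\ge2$ and $S>0$.*

1. *For every $\varepsilon>0$ and all sufficiently large $m$, there is a schedule with $T=2$ on which every monotone rule has $\mathrm{Risk}_{ab}\ge(P_N-\varepsilon)R_{ab}$ for some pair.*
2. *On every schedule, the monotone rule of section 4.1 has $\mathrm{Risk}_{ab}\le\frac52N^2R_{ab}$ for all pairs.*
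3. *On every schedule, the monotone rule of section 4.2 has $\mathrm{Risk}_{ab}\le\big(P_N+\frac{N^2}{mS}\big)R_{ab}$ for all pairs.*

Hence the worst-case price is of order $N^2$, however long the season. Parts 1 and 3 identify it as exactly $P_N$ when $mS\to\infty$, that is, when drift dominates sampling noise.

The price is smaller if the table is judged by a single summary. Let $\overline R$ and $\overline{\mathrm{Risk}}$ denote averages over the $\binom N2$ pairs.

**Theorem 3.2 (worst or average pair).** *Let $N\ge4$ and $S>0$.*

1. *There is a schedule with $T=2$ on which every monotone rule has $\overline{\mathrm{Risk}}\ge\frac N{500}\max_{a,b}R_{ab}$.*
2. *On every schedule, the monotone rule of section 4.1 has $\max_{a,b}\mathrm{Risk}_{ab}\le12N\,\overline R$.*

For a single gap we find the exact price, with no restriction on $mS$.

**Theorem 3.3 (one pair).** *Let $N\ge2$ and $S>0$, and fix a pair $a,b$.*

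1. *For every $\varepsilon>0$ there is a schedule with $T=2$ on which every rule satisfying Condition (2) has $\mathrm{Risk}_{ab}\ge(\rho_N-\varepsilon)R_{ab}$.*
2. *On every schedule, some rule satisfying Condition (2) has $\mathrm{Risk}_{ab}\le\rho_NR_{ab}$.*

For 32 teams, the worst-case factors are $\rho_{32}=16$ and $P_{32}=72$.

The lower bounds also separate (2) from kernel methods such as [3]. Consider a static Bradley-Terry fit with fixed fixture weights whose support connects the teams. By the expansion in section 7.1, it has the same risk (3) as a weighted least squares rule, and such rules are monotone (section 4.2). On the schedules of Theorem 3.1, therefore, every choice of fixed weights loses a factor of order $N^2$ on some pair.

## 4 Monotone Methods for Model Estimation

Our rules are linear in the empirical logits
$$Y_e=\log\frac{X_e+1/2}{nm_e-X_e+1/2}.$$
We regard the fixtures as the edges of a multigraph on the teams, and call $s_e=T-t_e$ the *age* of $e$.

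### 4.1 Averaging over spanning trees

Each spanning tree gives a fit, unique after centering, with $\hat\theta_{i_e}-\hat\theta_{j_e}=Y_e$ on its edges. Increasing $Y_e$ on a tree edge lifts all teams on $i_e$'s side by the same amount relative to the other side. Tree fits are therefore monotone, and so are their averages.

Let $x$ minimize

$$\sum_e\Big(\frac{x_e^2}{2c_e}+Ss_ex_e\Big)\tag{5}$$

over the convex hull of the indicator vectors of spanning trees. Choose a distribution on spanning trees with edge marginals $x$, and output the average of the tree fits. The first term of (5) spreads weight over many games, and the second favors recent ones. The level sets used to analyze (5) are those of Fujishige's optimal bases [10] and Thorup's tree packings [16].

### 4.2 Least squares on the most recent games

For positive weights $\omega_e$ on a set of fixtures connecting all teams, consider the minimizer of $\sum_e\omega_e(Y_e-\theta_{i_e}+\theta_{j_e})^2$. Increasing $Y_e$ adds a positive multiple of the electrical potential with source $i_e$ and sink $j_e$. This potential is largest at $i_e$ and smallest at $j_e$, so the rule is monotone.

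Our second rule retains all fixtures of age 0. It then scans the others in order of increasing age, retaining one only if it joins two components of the retained graph. Finally it applies least squares to the retained fixtures with $\omega_e=c_e$.

## 5 Extremal Schedules

### 5.1 Two conferences joined by a chain

Fix $0\le p\le(N-2)/2$. Set aside $p$ pairs of teams $(u_j,u_j')$. Split the remaining teams into conferences $A\ni a$ and $B\ni b$ whose sizes differ by at most one. The schedule has $T=2$, and all multiplicities equal $m$.

- At both times, $a$ meets the rest of $A$, $b$ meets the rest of $B$, and each $u_j$ meets $u_j'$.
- At time 1 only, further fixtures complete the path $a,u_1,u_1',\dots,u_p,u_p',b$.

The fixtures at time 1 form a spanning tree. For $\eta>0$ and signs $\sigma=(\sigma_0,\dots,\sigma_p)$, define $\gamma^\sigma$ at time 1 by $\gamma_a=0$ and
$$\gamma_i-\gamma_a=\sigma_0\eta\ \ (i\in A\setminus\{a\}),\qquad \gamma_b-\gamma_i=\sigma_0\eta\ \ (i\in B\setminus\{b\}),\qquad\gamma_{u_j}-\gamma_{u_j'}=2\sigma_j\eta,$$
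with difference zero on the other tree edges. Between the two times, $a$ moves by $\sigma_0\eta$, $b$ by $-\sigma_0\eta$, $u_j$ by $-\sigma_j\eta$ and $u_j'$ by $\sigma_j\eta$. No other team moves. Every game at time 2 is then even, and

$$Q(\gamma^\sigma)=(2p+2)\eta^2,\qquad\gamma_a^{\sigma,(2)}-\gamma_b^{\sigma,(2)}=2\eta\sum_{j=0}^p\sigma_j.\tag{6}$$

### 5.2 All three penalties can reward losing

Take $p=0$, $m=1$, $|A|=|B|=k\ge3$, $\eta=\log2$ and $6\mid n$. Let the data equal their expectations under $\beta=\gamma^\sigma$. If $\sigma_0=-1$, then $a$ wins two thirds of its opening conference games and $b$ wins one third. If $\sigma_0=1$, these records are exchanged. All other fixtures are split evenly.

Fix any $\lambda>0$ and let $n\to\infty$. Comparing the objective (2) with its value at $\gamma^\sigma$ shows that the penalty and the log-likelihood deficit stay bounded. Hence the solutions stay bounded, and every limit point fits all fixtures exactly. Comparison with any other exact fit shows that a limit point also minimizes $h$ among exact fits.

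An exact fit gives each conference a common strength at time 2. Minimizing $h$ sets it to the median of that conference's time-1 strengths for $\ell_1$, and to their mean for $\ell_2$ and $\ell_2^2$. The fitted final gap between $a$ and $b$ therefore tends to $2\sigma_0\eta$ or $2\sigma_0\eta(1-1/k)$, respectively.

For large $n$, whichever of $a$ and $b$ has the *worse* record finishes ahead. Its early losses make its conference look strong, and it later draws level with that conference.

## 6 Conclusion

In the local asymptotic regime, the accuracy of the penalized estimator of [2] cannot be combined with monotonicity. The worst-case price is $\rho_N$ for one gap, $\Theta(N)$ for the worst or average pair, and $\Theta(N^2)$ pair by pair. A single average of spanning tree fits attains both of the last two orders.

These are worst-case statements about schedules, and a particular league may pay much less. Our risk comparisons assume many games per fixture, and we have not treated one game per fixture. The leading constant in Theorem 3.1 for unrestricted $mS$ also remains open, between $1/16$ and $5/2$.

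## References

[1] E. Araya, E. Karlé, and H. Tyagi. Dynamic ranking and translation synchronization. arXiv:2207.01455, 2022.

[2] H. Bong, W. Li, and S. Shrotriya. Efficient estimation of distribution-free dynamics in the Bradley-Terry model. Manuscript.

[3] H. Bong, W. Li, S. Shrotriya, and A. Rinaldo. Nonparametric estimation in the dynamic Bradley-Terry model. In *AISTATS*, 2020.

[4] R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

[5] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

[6] A. Ebtekar and P. Liu. An Elo-like system for massive multiplayer competitions. arXiv:2101.00400, 2021.

[7] J. Fageot, P. Blanchard, G. Bareilles, and L.-N. Hoang. Generalizing while preserving monotonicity in comparison-based preference learning models. arXiv:2506.08616, 2025.

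[8] J. Fageot, S. Farhadkhani, L.-N. Hoang, and O. Villemaud. Generalized Bradley-Terry models for score estimation from paired comparisons. In *AAAI*, 2024.

[9] L. R. Ford Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 64:28–33, 1957.

[10] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[11] J. González-Díaz, R. Hendrickx, and E. Lohmann. Paired comparisons analysis: an axiomatic approach to ranking methods. *Social Choice and Welfare*, 42:139–169, 2014.

[12] J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. In *ICML*, 2019.

[13] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

[14] E. Karlé and H. Tyagi. Dynamic ranking with the BTL model: a nearest neighbor based rank centrality method. arXiv:2109.13743, 2021.

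[15] R. Noothigattu, D. Peters, and A. D. Procaccia. Axioms for learning from pairwise comparisons. In *NeurIPS*, 2020.

[16] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27:91–127, 2007.

[17] H. Tyagi. Joint estimation of smooth graph signals from partial linear measurements. arXiv:2505.23240, 2025.

## 7 Appendix

### 7.1 Preliminaries and Proof of Proposition 2.1

#### 7.1.1 Flows

Fix $a\ne b$. Put $v=\mathbf 1_a-\mathbf 1_b$ and $d_e=\mathbf 1_{i_e}-\mathbf 1_{j_e}$. A *flow* is a vector $\phi$ with $\sum_e\phi_ed_e=v$. Define
$$J^{(t)}=\sum_{e:\,t_e\le t}\phi_ed_e,\qquad\mathcal E(\phi)=\sum_e\frac{\phi_e^2}{c_e}+S\sum_{t<T}\|J^{(t)}\|_2^2 .$$
We call the two terms the *noise* and the *drift*. Sending $\phi_e$ from $(i_e,t_e)$ to $(j_e,t_e)$, and $J_i^{(t)}$ from $(i,t+1)$ to $(i,t)$, identifies flows with unit flows from $(a,T)$ to $(b,T)$ in the network of section 2. Summation by parts gives

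$$\langle v,\gamma^{(T)}\rangle=\sum_e\phi_e\Delta_e(\gamma)+\sum_{t<T}\langle J^{(t)},\gamma^{(t+1)}-\gamma^{(t)}\rangle.\tag{7}$$

The form $D$ vanishes only on constants. Writing $D(\cdot,\cdot)$ for its bilinear form, there is thus a $\gamma^*$ with $D(\gamma^*,\gamma)=\langle v,\gamma^{(T)}\rangle$ for all $\gamma$, and $R_{ab}=D(\gamma^*)$.

Testing against time-constant $\gamma$ shows that $\phi_e^*=c_e\Delta_e(\gamma^*)$ is a flow. Comparison with (7) gives $J^{*(t)}=(\gamma^{*(t+1)}-\gamma^{*(t)})/S$, so $\mathcal E(\phi^*)=R_{ab}$. Cauchy–Schwarz in (7) gives $R_{ab}\le\mathcal E(\phi)$ for every flow.

**Lemma 7.1.** *Let $\phi$ be a flow. If $\hat\theta_a-\hat\theta_b=\sum_e\phi_eY_e+o_P(n^{-1/2})$ along all bounded sequences $\gamma_n$, then $\mathrm{Risk}_{ab}=\mathcal E(\phi)$.*

*Proof.* If $\gamma_n\to\gamma$, the variables $\sqrt nY_e$ converge to independent normals with means $\Delta_e(\gamma)$ and variances $1/c_e$. The limiting error is normal, with variance equal to the noise. By (7), its largest squared mean over $Q(\gamma)\le S$ is the drift. Compactness lets us pass to the limit in the supremum in (3), and we then let $M\to\infty$. ∎

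#### 7.1.2 The benchmark

Substitute $\beta=g/\sqrt n$ in (2). Along bounded $\gamma_n$, Taylor expansion shows that the objective is, up to a term free of $g$,
$$\tfrac12D(g)-\sum_ec_e\sqrt nY_e\,\Delta_e(g)+o_P(1)$$
for each $g$. The objective is convex, the linear term is tight, and $D$ is positive definite under the constraint in (2). Under these conditions the minimizer exists with probability tending to one and is within $o_P(1)$ of the minimizer $\tilde g$ of the quadratic [13]. Since
$$\langle v,\tilde g^{(T)}\rangle=D(\gamma^*,\tilde g)=\sqrt n\sum_e\phi_e^*Y_e,$$
Lemma 7.1 gives the first claim.

For the second, consider $\gamma=\pm\gamma^*/\sqrt{R_{ab}}$. Both have $D(\gamma)=1$, hence $Q(\gamma)\le S$, and their gaps are $\pm\sqrt{R_{ab}}$. Their log-likelihood ratio is asymptotically normal with means $\pm\tau^2/2$ and variance $\tau^2=4\sum_ec_e\Delta_e(\gamma)^2\le4$. Under one of them, any rule therefore misses the sign of the gap with probability at least $\Phi(-1)-o(1)$. Finally, $\Phi(-1)>1/7$. ∎

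#### 7.1.3 Coupling

We generate the data for all $\gamma$ from the same uniform variables, one per game. Then $X_e$ depends on $\gamma$ only through $\Delta_e(\gamma)$, and is nondecreasing in it.

**Lemma 7.2.** *Fix finitely many pairs $\pi_r$ and parameters $\gamma^r$ with $Q(\gamma^r)\le S$, allowing repetitions. Let $\mathrm{err}_r$ be the error for $\pi_r$ under $\gamma^r$. If $\sum_r|\mathrm{err}_r|\ge G$ almost surely for every $n$, then $\sum_r\sqrt{\mathrm{Risk}_{\pi_r}}\ge G$.*

*Proof.* For $M\ge G^2$ we still have $\sum_r\min\{|\mathrm{err}_r|,\sqrt M\}\ge G$. Take expectations, apply Jensen's inequality to each term, and take the limits in (3). ∎

### 7.2 Proofs of the lower bounds

#### 7.2.1 Part 1 of Theorems 3.1 and 3.3

Use the schedule of section 5.1. Consider the flow that spreads one unit from $a$ evenly over $A$ at time 2 and collects it at $a$ at time 1. It then follows the chain to $b$ and returns to $(b,2)$ through $B$ in the same way. This flow has $J^{(1)}=\mathbf 1_A/|A|-\mathbf 1_B/|B|$. Using also the direct fixtures at time 2, we get, for fixed $N$,

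$$R_{ab}\le\frac{2S}{\rho_{N-2p}}+O(1/m),\qquad R_{u_ju_j'}\le\frac4m.\tag{8}$$

Choose $\eta$ with $(2p+2)\eta^2=S$. Start from $\sigma=(-1,\dots,-1)$ and raise the signs one at a time. By (6), the true gap between $a$ and $b$ increases by $4(p+1)\eta$ in total. We follow the estimated gap along the coupled data sets.

Raising $\sigma_0$ only turns wins of $a$ into losses and losses of $b$ into wins. By Condition (2), $\hat\theta_a-\hat\theta_b$ does not increase.

Raising $\sigma_j$, for $j\ge1$, only turns losses of $u_j$ against $u_j'$ into wins. Let $z$ be the resulting change in $\hat\theta$. Condition (1) for $u_j$ gives $z_a\le z_{u_j}$. Condition (1) for $u_j'$, applied to the reverse change, gives $z_b\ge z_{u_j'}$. Hence
$$z_a-z_b\le z_{u_j}-z_{u_j'}.$$
The true final gap between $u_j$ and $u_j'$ is always zero, so $\sqrt n$ times the right side is a difference of two errors for that pair.

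Summing over the steps, $4(p+1)\eta$ is at most the sum of two absolute errors for $(a,b)$ and two for each $(u_j,u_j')$. Lemma 7.2 yields

$$\sqrt{\mathrm{Risk}_{ab}}+\sum_{j=1}^p\sqrt{\mathrm{Risk}_{u_ju_j'}}\ \ge\ \sqrt{2(p+1)S}.\tag{9}$$

Suppose every pair has risk at most $\kappa$ times its resistance. Then (8) and (9) give $\kappa\ge(p+1)\rho_{N-2p}-o(1)$ as $m\to\infty$, uniformly over rules. Maximizing over $p$ proves part 1 of Theorem 3.1. The case $p=0$ uses only Condition (2) and the pair $a,b$, and proves part 1 of Theorem 3.3. ∎

#### 7.2.2 Part 1 of Theorem 3.2

Split the teams into a single team $u$ and groups $A,B,C$, with $|A|=|B|=r=\lfloor(N-1)/3\rfloor$. Then $r\ge N/6$ and $|C|\ge r$. At time 1, $u$ meets all of $A\cup C$. At time 2, $u$ meets all of $B\cup C$, and the members of $A$ meet each other. All multiplicities equal $m$.

Pairs connected at time 2 have resistance $O(1/m)$. Every other pair has a flow with $J^{(1)}=\pm(\mathbf 1_A/|A|-\mathbf 1_C/|C|)$. Hence $\max R_{ab}\le2S/r+O(1/m)$.

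Give $A$, $B$ and $C$ the constant strengths $\xi$, $\zeta$ and $0$. Give $u$ strength $\xi$ at time 1 and $\zeta$ at time 2. Then $Q=(\xi-\zeta)^2$, and raising either $\xi$ or $\zeta$ only turns losses of $u$ into wins.

Start at $(\xi,\zeta)=(0,\sqrt S)$. Alternately raise $\xi$ and $\zeta$ by $2\sqrt S$, doing each $K$ times, so that $Q=S$ throughout. Fix $i\in A$, $j\in B$ and $k\in C$. By Condition (1), the change in $\hat\theta_u-\hat\theta_k$ is at least the change in $\hat\theta_i-\hat\theta_k$ at each $\xi$-step, and at least the change in $\hat\theta_j-\hat\theta_k$ at each $\zeta$-step.

The true changes of these latter gaps sum to $4K\sqrt S$. The true final gap between $u$ and $k$ changes by only $2K\sqrt S$. Lemma 7.2 therefore gives
$$2\sqrt{\mathrm{Risk}_{uk}}+2K\sqrt{\mathrm{Risk}_{ik}}+2K\sqrt{\mathrm{Risk}_{jk}}\ge2K\sqrt S .$$
If $\mathrm{Risk}_{uk}=\infty$ we are done. Otherwise, letting $K\to\infty$ gives $\mathrm{Risk}_{ik}+\mathrm{Risk}_{jk}\ge S/2$.

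Sum this over a matching of $A$ with $B$ and over $k\in C$ to get $\overline{\mathrm{Risk}}\ge r^2S/N^2$. Its ratio to $\max R_{ab}$ is at least $r^3/(2N^2)-o(1)\ge N/432-o(1)$, which exceeds $N/500$ for large $m$. ∎

### 7.3 Proofs of the upper bounds

#### 7.3.1 Part 2 of Theorems 3.1 and 3.2

Let $x$ minimize (5), and give fixture $e$ the length
$$w_e=x_e/c_e+Ss_e .$$
Since $w$ is the gradient of (5) at $x$, the point $x$ minimizes $\langle w,\cdot\rangle$ over the convex hull of spanning trees. So every tree of positive probability is a minimum spanning tree for $w$.

*Risk is bounded by path length.* The estimated gap is $\sum_e\phi_eY_e$, where $\phi$ is the average of the unit flows along the tree paths from $a$ to $b$. Let $y_e\le x_e$ be the probability that $e$ lies on this path. Since $|\phi_e|\le y_e$, the noise is at most $\sum_ey_ex_e/c_e$.

For a single path, $J^{(T-s)}$ has entries in $\{0,\pm1\}$. Its squared norm is at most twice the number of path edges of age at least $s$. Summing over $s\ge1$ and using convexity, the drift of $\phi$ is at most $2S\sum_ey_es_e$. By Lemma 7.1,

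$$\mathrm{Risk}_{ab}\le2\sum_ey_ew_e.\tag{10}$$

*Long edges force large resistance.* Define the symmetric matrix $H$ by
$$z^\top Hz=\min\{D(\gamma):\gamma^{(T)}=z\}.$$
Its kernel consists of the constant vectors, and $R_{ab}=v^\top H^+v$.

For $\mu>0$, let $q(\mu)$ be the number of components of the graph $\{e:w_e<\mu\}$. Every minimum spanning tree has exactly $q(\mu)-1$ edges of length at least $\mu$. Hence

$$\sum_{e:\,w_e\ge\mu}x_e=q(\mu)-1.\tag{11}$$

Let $C$ be one of these components, and let $x(\partial C)$ be the total of $x_e$ over the fixtures leaving it. Put
$$\psi(s)=(1-Ss/\mu)_+,\qquad\gamma^{(T-s)}=\psi(s)\Big(\mathbf 1_C-\frac{|C|}N\mathbf 1\Big).$$
A fixture leaving $C$ has $w_e\ge\mu$, so $c_e\psi(s_e)^2\le c_e\psi(s_e)\le x_e/\mu$. The decrements of $\psi$ are each at most $S/\mu$ and sum to at most 1, so their squares sum to at most $S/\mu$. Therefore

$$\mathbf 1_C^\top H\mathbf 1_C\le D(\gamma)\le\frac{x(\partial C)+|C|(1-|C|/N)}{\mu}.\tag{12}$$

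*Theorem 3.1.* Let $\mu$ be the smallest value such that the edges with $w_e\le\mu$ connect $a$ to $b$. The $a$–$b$ path of any minimum spanning tree uses only such edges. In particular $\mu>0$, because edges of trees in the support have $x_e>0$. By (10), $\mathrm{Risk}_{ab}\le2(N-1)\mu$.

Let $C$ be the component of $a$ in $\{e:w_e<\mu\}$, which excludes $b$. By (11) and (12),
$$\frac1{R_{ab}}\le\mathbf 1_C^\top H\mathbf 1_C\le\frac{N-1+N/4}\mu .$$
Thus $\mu\le\frac54NR_{ab}$, and $\mathrm{Risk}_{ab}\le\frac52N^2R_{ab}$. ∎

*Theorem 3.2.* Fix any $\mu>0$ and write $q=q(\mu)$. The vectors $\mathbf 1_C/\sqrt{|C|}$ form an orthonormal basis of a space containing $\mathbf 1$. By (11), $\sum_Cx(\partial C)\le2(q-1)$. By (12), the compression of $H$ to this space has trace at most $3(q-1)/\mu$.

Remove the direction $\mathbf 1$. At least half of the remaining $q-1$ eigenvalues of the compression are at most $6/\mu$. If $\nu_1,\dots,\nu_{N-1}$ are the positive eigenvalues of $H$, the Courant–Fischer theorem gives
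$$q(\mu)-1\le2\,\#\{i:\nu_i\le6/\mu\}.$$
Combining this with (10) and (11),
$$\mathrm{Risk}_{ab}\le2\sum_ex_ew_e=2\int_0^\infty(q(\mu)-1)\,d\mu\le24\operatorname{tr}H^+.$$
Since $\sum_{a<b}R_{ab}=N\operatorname{tr}H^+$, the right side equals $12(N-1)\overline R$. ∎

#### 7.3.2 Part 3 of Theorem 3.1

The estimated gap is $\sum_e\phi_eY_e$, where $\phi$ is the unit electrical current from $a$ to $b$ in the retained multigraph. Its noise $r$ is the effective resistance in that graph, so $r\le4(N-1)/m$.

*Drift.* Fix $1\le s<T$. Call the components formed by the fixtures of age less than $s$ *clusters*. The retained fixtures of age less than $s$ have the same components. The other retained fixtures are bridges and form a tree on the clusters. If $a$ and $b$ share a cluster, then $J^{(T-s)}=0$.

Otherwise let $A$ and $B$ be their clusters. One unit of current crosses each bridge on the path from $A$ to $B$, and none crosses the other edges of this tree. Let $p$ count the intermediate clusters that are entered and left at different teams. Then
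$$\|J^{(T-s)}\|_2^2=2p+2,\qquad|A|+|B|\le N-2p .$$
No fixture of age less than $s$ leaves a cluster, so $J^{*(T-s)}$ sums to $1$ on $A$ and to $-1$ on $B$. Consequently
$$\|J^{*(T-s)}\|_2^2\ge\frac1{|A|}+\frac1{|B|}\ge\frac2{\rho_{N-2p}}.\tag{13}$$
Summing over $s$, the drift of $\phi$ is at most $P_NR_{ab}$.

*Noise.* If $a$ and $b$ are not connected at time $T$, then (13) with $s=1$ gives $R_{ab}\ge4S/N$. Hence $r\le N^2R_{ab}/(mS)$, as required.

If they are connected at time $T$, the drift is zero and $r$ is their resistance in the time-$T$ graph. Choose a potential $z\in[0,1]^N$ with $z_a=1$, $z_b=0$ and energy $1/r$ in that graph. Set $\gamma^{(T)}=z$, and set all earlier strengths to $1/2$. Then (4) gives $1/R_{ab}\le1/r+N/(4S)$. So $r/R_{ab}\le1+N^2/(mS)$, which suffices because $P_N\ge1$. ∎

#### 7.3.3 Part 2 of Theorem 3.3

In the network of section 2, the flow $(\phi^*,J^*)$ runs strictly downhill for the potential $\gamma^*$. It is therefore an average of simple paths from $(a,T)$ to $(b,T)$, all of which traverse each edge in the direction of the flow.

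We shortcut each path. Let $(a,t)$ be its last visit to a copy of $a$, and $(b,t')$ its first subsequent visit to a copy of $b$. Replace the initial part by the direct route from $(a,T)$ to $(a,t)$ through copies of $a$. Replace the final part by the direct route from $(b,t')$ to $(b,T)$. Let $(\phi,J)$ be the average of the new paths.

A new path uses a fixture of $a$ only to leave $a$, and a fixture of $b$ only to enter $b$. Hence the estimate $\sum_e\phi_eY_e$ satisfies Condition (2). Also $|\phi_e|\le|\phi_e^*|$, so the noise does not increase.

Shortcutting never increases the number of crossings between two consecutive times, so $\|J^{(t)}\|_1\le\|J^{*(t)}\|_1$. Both vectors have coordinate sum zero. Any such $z\in\mathbb R^N$ satisfies
$$\frac{\|z\|_1^2}{2\rho_N}\le\|z\|_2^2\le\frac{\|z\|_1^2}2 .$$
Indeed, its positive and negative parts each have mass $\|z\|_1/2$. This gives the upper bound, and the lower bound follows from Cauchy–Schwarz on their disjoint supports.

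Thus $\|J^{(t)}\|_2^2\le\rho_N\|J^{*(t)}\|_2^2$ for each $t<T$. Since $\rho_N\ge1$, Lemma 7.1 gives $\mathrm{Risk}_{ab}=\mathcal E(\phi)\le\rho_NR_{ab}$. ∎
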